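# A SHORT PROOF OF STRONG DUALITY AND OF THE CONVERGENCE OF A DUAL PROXIMAL SCHEME FOR MINIMAX FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the duality, convergence, and rate theorems of Boufi and Roubi for minimax fractional programs. The hypotheses are theirs: denominators bounded above and away from zero, finite optimal value, a finite parametric dual function, a minimax equality, and a Slater condition. The proof rests on two lemmas. The first compares the dual objective with its parametric counterpart and yields strong duality with dual attainment. The second is an inequality for one step of the approximating proximal algorithm. It yields convergence of the dual values when the proximal parameters satisfy $\sum_k1/\eta_k=\infty$, and of the iterates when the $\eta_k$ are also bounded away from zero. Under quadratic growth it yields linear convergence of the values whenever the $\eta_k$ are bounded above and away from zero, so the original smallness condition is not needed.

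**Key words.** minimax fractional programs, strong duality, dual method of centers, proximal point algorithm, bundle methods

**AMS subject classifications.** 90C32, 90C25, 49K35, 49M29

## 1. Introduction

We are concerned with the generalized fractional program

$$(P)\qquad \bar\lambda=\inf_{x\in X}\Big\{\lambda(x):=\max_{1\le i\le m}\frac{f_i(x)}{g_i(x)}\Big\},\qquad X=\{x\in Y\mid h_j(x)\le0,\ j=1,\dots,p\},$$

where $Y\subset\mathbb R^n$ and $f_i,g_i,h_j:Y\to\mathbb R$. No convexity or continuity is required of the data.

Since Dinkelbach [12], fractional programs have been solved through parametric problems in which the ratios are replaced by differences. Primal methods of this kind for $(P)$ include [10], the method of centers [15], the bundle methods of [17], and the majorization schemes of [4]. Dual methods were developed in [1, 2, 5], and their proximal regularizations in [7, 13].

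In [6], Boufi and Roubi studied the dual introduced in [5] under a minimax equality in place of convexity. Their main results are strong duality with dual attainment (Theorem 2.9), convergence of the values and of the iterates of an approximating proximal algorithm (Theorems 3.7 and 3.8), and a linear rate (Theorem 3.10). The proofs pass through four propositions and four lemmas, two of them quoted from other works. We know of no other proof at this level of generality.

Here all four theorems are derived, under the hypotheses of [6], from two lemmas that are proved in full. The first says that the parametric dual function at level $\lambda$ is a positive multiple, within known bounds, of the excess of the dual objective over $\lambda$. This makes duality a question of signs and removes all arguments with $\varepsilon$-minimizers. It also allows the proximal inequality to be written directly in terms of the optimality gap, with a telescoping error term. Consequently we need no limit of parametric problems, no auxiliary series, and no lemma on perturbed monotone sequences.

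The ingredients are classical, and our contribution is the way they are combined. Comparisons like Lemma 2.4 underlie the analysis of Dinkelbach-type methods [10], and its first part can also be deduced from [6, Proposition 2.1 and Lemma 2.2]. Lemma 3.2 uses the three-point inequality of proximal methods [8, 9, 14], a version of which is [6, Lemma 3.5]. The use of $\sum_k1/\eta_k=\infty$ follows [6, 9]. Testing the proximal inequality at a solution, so that the error telescopes, is standard for convex bundle methods [16] and was done for a single ratio by Boţ and Csetnek [3, Theorem 7]. Testing it along a segment that ends at a solution comes from [16, Lemma 7.12]; see also [11, Lemma 5.3]. This last device is what removes the smallness condition from the rate theorem.

Section 2 contains the duality theorem, and section 3 the convergence and rate theorems.

## 2. Duality without approximate minimizers

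Fix a set $S$ with

$$(2.1)\qquad X\subset S\subset Y.$$

As in [6], we suppose throughout that $\bar\lambda$ is finite and that

$$\delta:=\inf_{x\in S}\min_i g_i(x)>0,\qquad \Delta:=\sup_{x\in S}\max_i g_i(x)<\infty.$$

Let $f,g,h$ be the vector functions with components $f_i,g_i,h_j$, and let $\Sigma$ be the unit simplex of $\mathbb R^m\times\mathbb R^p$. Its points are written $y=(\alpha,\beta)$, and likewise $y_k=(\alpha_k,\beta_k)$, $\bar y=(\bar\alpha,\bar\beta)$, and so on. We put $|\alpha|=\sum_i\alpha_i\le1$ and $\Sigma_*=\{y\in\Sigma\mid\alpha\ne0\}$. For $\lambda\in\mathbb R$, define

$$L(x,y,\lambda)=\alpha^\top[f(x)-\lambda g(x)]+\beta^\top h(x),\qquad \mathcal G(y,\lambda)=\inf_{x\in S}L(x,y,\lambda).$$

Being an infimum of linear functions, $\mathcal G(\cdot,\lambda):\Sigma\to[-\infty,\infty[$ is concave and upper semicontinuous. For $y\in\Sigma_*$ and $X\subset T\subset S$, define

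$$R(x,y)=\frac{\alpha^\top f(x)+\beta^\top h(x)}{\alpha^\top g(x)},\qquad d^{\,T}(y)=\inf_{x\in T}R(x,y).$$

When $\alpha=0$ we set $d^{\,T}(y)=-\infty$, the value that these points receive in [6, Theorem 2.9]. With $d:=d^{\,S}$, the dual problem is

$$(D)\qquad \sup_{y\in\Sigma_*}d(y),$$

and $\bar\Sigma$ denotes its solution set. The following are Assumptions 2.3, 2.6 (at $\bar\lambda$), and 2.7 of [6].

*Assumption 2.1.* $\mathcal G(y,\bar\lambda)>-\infty$ for every $y\in\Sigma$.

*Assumption 2.2.* $\displaystyle\sup_{y\in\Sigma}\inf_{x\in S}L(x,y,\bar\lambda)=\inf_{x\in S}\sup_{y\in\Sigma}L(x,y,\bar\lambda)$.

*Assumption 2.3.* Some $\hat x\in Y$ satisfies $h_j(\hat x)<0$ for all $j$.

The first lemma lets us pass freely between $\mathcal G$ and $d$.

**Lemma 2.4.** *Let $\lambda\in\mathbb R$.*

1. *For each $y\in\Sigma_*$ there is $\theta\in[\delta,\Delta]$ such that*
$$(2.2)\qquad \mathcal G(y,\lambda)=\theta\,|\alpha|\,\big(d(y)-\lambda\big),$$
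*where both sides may equal $-\infty$.*
2. *Under Assumption 2.3, for each $y\in\Sigma$,*
$$(2.3)\qquad \mathcal G(y,\lambda)\ge0\iff d(y)\ge\lambda.$$
*In particular, $d$ is upper semicontinuous on $\Sigma$.*

*Proof.* 1. Put $\rho(x)=|\alpha|(R(x,y)-\lambda)$. Then $L(x,y,\lambda)$ is the product of $\rho(x)$ and $\alpha^\top g(x)/|\alpha|\in[\delta,\Delta]$, so

$$\min\{\delta\rho(x),\Delta\rho(x)\}\le L(x,y,\lambda)\le\max\{\delta\rho(x),\Delta\rho(x)\}\qquad\text{for all }x\in S.$$

The maps $s\mapsto\min\{\delta s,\Delta s\}$ and $s\mapsto\max\{\delta s,\Delta s\}$ are increasing bijections of $\mathbb R$, and therefore commute with infima. Hence $\mathcal G(y,\lambda)$ lies between $\delta\inf_S\rho$ and $\Delta\inf_S\rho$, which is (2.2).

2. For $\alpha\neq0$, use (2.2). For $\alpha=0$, both sides of (2.3) are false, because $\hat x\in X\subset S$ gives $\mathcal G(y,\lambda)\le\beta^\top h(\hat x)<0$. By (2.3), the upper level sets of $d$ are closed. □

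We can now prove [6, Theorem 2.9].

**Theorem 2.5.**

1. *Under Assumption 2.1, $d(y)>-\infty$ for all $y\in\Sigma_*$.*
2. *Under Assumptions 2.2 and 2.3, there is $\bar y\in\Sigma_*$ such that*
$$\bar\lambda=d^{\,T}(\bar y)=\max_{y\in\Sigma}d^{\,T}(y)\qquad\text{whenever }X\subset T\subset S.$$
*In particular, $(D)$ has value $\bar\lambda$ and $\bar\Sigma\neq\emptyset$.*

*Proof.* 1. This is (2.2) with $\lambda=\bar\lambda$.

2. For $x\in X$ we have $f(x)\le\lambda(x)g(x)$ and $h(x)\le0$, so $R(x,y)\le\lambda(x)$ for all $y\in\Sigma_*$. Taking infima gives

$$(2.4)\qquad d\le d^{\,T}\le d^{\,X}\le\bar\lambda\qquad\text{on }\Sigma.$$

It remains to find $\bar y$ with $d(\bar y)\ge\bar\lambda$. For each $x\in S$, the vector $(f(x)-\bar\lambda g(x),h(x))$ has a nonnegative component. Indeed, if $x\in X$, then $\lambda(x)\ge\bar\lambda$, and otherwise some $h_j(x)$ is positive by (2.1). Thus $\sup_{y\in\Sigma}L(x,y,\bar\lambda)\ge0$ on $S$, and Assumption 2.2 gives $\sup_\Sigma\mathcal G(\cdot,\bar\lambda)\ge0$. This supremum is attained at some $\bar y$, by upper semicontinuity and compactness. Then (2.3) gives $d(\bar y)\ge\bar\lambda$, and in particular $\bar y\in\Sigma_*$. □

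## 3. Dual approximating proximal scheme

In this section Assumptions 2.1–2.3 are in force, $c\in\,]0,1[$ is fixed, and $\|\cdot\|$ is the Euclidean norm. We first recall Definition 3.2 and Algorithm 3.1 of [6].

**Definition 3.1.** *Let $y_k\in\Sigma$, $d_k\in\mathbb R$, and $\eta_k>0$. A concave function $\psi_k:\Sigma\to\mathbb R$ is a $c$-approximation of $\mathcal G(\cdot,d_k)$ at $y_k$ if $\psi_k\ge\mathcal G(\cdot,d_k)$ on $\Sigma$ and the point*

$$(3.1)\qquad y_{k+1}=\operatorname*{argmax}_{y\in\Sigma}\big\{\psi_k(y)-\eta_k\|y-y_k\|^2\big\}$$

*satisfies $\psi_k(y_{k+1})\le\frac1c\,\mathcal G(y_{k+1},d_k)$.*

---

**Algorithm 3.1** (Boufi and Roubi).

0. Take $y_0\in\Sigma_*$ and set $k=0$.
1. Put $d_k=d(y_k)$. Select $\eta_k>0$ and a $c$-approximation $\psi_k$ of $\mathcal G(\cdot,d_k)$ at $y_k$.
2. Define $y_{k+1}$ by (3.1), replace $k$ by $k+1$, and return to step 1.

---

Our results hold for every infinite run of the algorithm, however the functions $\psi_k$ are produced. We do not discuss the inner bundle procedure of [6, section 3.2] that constructs them.

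Write $e_k=\bar\lambda-d_k$ for the optimality gap. The second lemma contains all that we need to know about one step.

**Lemma 3.2.** *For every $k$ we have $y_k\in\Sigma_*$, $0\le e_{k+1}\le e_k<\infty$, and, for all $y\in\Sigma$,*

$$(3.2)\qquad \mathcal G(y,d_k)+\eta_k\|y_{k+1}-y\|^2\le\eta_k\|y_k-y\|^2+\frac{\Delta}{c}\,|\alpha_{k+1}|\,(e_k-e_{k+1}).$$

*Proof.* By Theorem 2.5, $d_0$ is finite and $d\le\bar\lambda$. Suppose that $d_k$ is finite. Since $c<1$, the inequalities

$$\mathcal G(y_{k+1},d_k)\le\psi_k(y_{k+1})\le\tfrac1c\,\mathcal G(y_{k+1},d_k)$$

force $\mathcal G(y_{k+1},d_k)\ge0$. By (2.3), $d_{k+1}\ge d_k$, and so $y_{k+1}\in\Sigma_*$. The first assertions follow by induction, and (2.2) gives

$$(3.3)\qquad \psi_k(y_{k+1})\le\frac\Delta c\,|\alpha_{k+1}|\,(e_k-e_{k+1}).$$

Let $\varphi=\psi_k-\eta_k\|\cdot-y_k\|^2$ and $y\in\Sigma$. For $0<s<1$, the maximality of $y_{k+1}$ and the concavity of $\psi_k$ give

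$$\varphi(y_{k+1})\ge\varphi\big((1-s)y_{k+1}+sy\big)\ge(1-s)\varphi(y_{k+1})+s\varphi(y)+s(1-s)\eta_k\|y_{k+1}-y\|^2.$$

Subtract $(1-s)\varphi(y_{k+1})$, divide by $s$, and let $s\to0$ to obtain

$$\varphi(y)+\eta_k\|y_{k+1}-y\|^2\le\varphi(y_{k+1})\le\psi_k(y_{k+1}).$$

Now (3.2) follows from (3.3) and $\psi_k(y)\ge\mathcal G(y,d_k)$. □

### 3.1. Convergence of the values and of the iterates

The next statement comprises [6, Theorems 3.7 and 3.8]. It comes from testing (3.2) at a dual solution.

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold, and let $\sum_k1/\eta_k=\infty$. Then*

1. *$\{d_k\}$ is nondecreasing and converges to $\bar\lambda$;*
2. *all cluster points of $\{y_k\}$ belong to $\bar\Sigma$;*
3. *if moreover $\eta_k\ge\underline\eta>0$ for all $k$, then $\{y_k\}$ converges to a point of $\bar\Sigma$.*

*Proof.* For any $\bar y\in\bar\Sigma$, (2.2) gives $\mathcal G(\bar y,d_k)\ge\delta|\bar\alpha|e_k$. Hence, by (3.2),

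$$(3.4)\qquad \|y_{k+1}-\bar y\|^2\le\|y_k-\bar y\|^2+\frac1{\eta_k}\Big[\frac\Delta c(e_k-e_{k+1})-\delta|\bar\alpha|e_k\Big].$$

1. The gaps decrease to some $e\ge0$, so the bracket tends to $-\delta|\bar\alpha|e$. If $e$ were positive, summing (3.4) would give $\|y_k-\bar y\|^2\to-\infty$. Thus $e=0$.

2. By upper semicontinuity, the value of $d$ at a cluster point is at least $\lim_k d_k=\bar\lambda$.

3. Since $\Sigma$ is compact, point 2 allows us to take for $\bar y$ a cluster point of $\{y_k\}$. By (3.4), the sequence

$$V_k=\|y_k-\bar y\|^2+\frac{\Delta}{c\,\underline\eta}\,e_k$$

is nonincreasing. It tends to $0$ along a subsequence, and therefore $V_k\to0$. □

*Remark 3.4.* When $\eta_k\ge\underline\eta>0$, (3.4) says that $V_{k+1}+\delta|\bar\alpha|e_k/\eta_k\le V_k$ for any choice of $\bar y\in\bar\Sigma$. Summing and using the monotonicity of $\{e_k\}$, we get

$$\bar\lambda-d_k\le\frac{V_0}{\delta|\bar\alpha|\sum_{j=0}^k1/\eta_j}.$$

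This is $O(1/k)$ if $\{\eta_k\}$ is also bounded above. Related estimates for convex and single-ratio problems are given in [14] and [3].

### 3.2. Linear rate under quadratic growth

By Lemma 2.4 and Theorem 2.5, $\mathcal G(\cdot,\bar\lambda)$ is nonpositive on $\Sigma$ and vanishes exactly on $\bar\Sigma$. So $\bar\Sigma$ is compact and equals $\operatorname{argmax}_\Sigma\mathcal G(\cdot,\bar\lambda)$, and the following is [6, Assumption 3.9].

*Assumption 3.5.* There are $r,\kappa>0$ such that $-\mathcal G(y,\bar\lambda)\ge\kappa\operatorname{dist}(y,\bar\Sigma)^2$ for all $y\in\Sigma$ with $\operatorname{dist}(y,\bar\Sigma)\le r$.

**Theorem 3.6.** *Let Assumptions 2.1–2.3 and 3.5 hold. Suppose that $\eta_k\ge\underline\eta>0$ for all $k$ and that $\bar\eta:=\limsup_k\eta_k<\infty$. Then either $d_k=\bar\lambda$ for all large $k$, or*

$$(3.5)\qquad \limsup_{k\to\infty}\frac{\bar\lambda-d_{k+1}}{\bar\lambda-d_k}\le1-ct\Big(\frac\delta\Delta-\frac{t\bar\eta}{\kappa}\Big)\qquad\text{for every }t\in\,]0,1].$$

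*The right-hand side is less than $1$ when $t<\delta\kappa/(\Delta\bar\eta)$, so $\{d_k\}$ converges at least linearly.*

*Proof.* Since $\{e_k\}$ is nonincreasing, we may suppose that $e_k>0$ for all $k$. The $\eta_k$ are bounded, so Theorem 3.3 applies and $y_k\to\bar y\in\bar\Sigma$. Let $\hat y_k$ be a point of $\bar\Sigma$ nearest to $y_k$. Then $\|\hat y_k-y_k\|\le\|\bar y-y_k\|\to0$, so $|\alpha_k|$ and $|\hat\alpha_k|$ both tend to $|\bar\alpha|>0$. For large $k$, Assumption 3.5 and (2.2) give

$$\kappa\|y_k-\hat y_k\|^2\le-\mathcal G(y_k,\bar\lambda)\le\Delta|\alpha_k|e_k.$$

Take $y=(1-t)y_k+t\hat y_k$. By (2.2), $\mathcal G(y_k,d_k)=0$ and $\mathcal G(\hat y_k,d_k)\ge\delta|\hat\alpha_k|e_k$, so concavity gives $\mathcal G(y,d_k)\ge t\delta|\hat\alpha_k|e_k$. Since $\|y_k-y\|=t\|y_k-\hat y_k\|$, (3.2) implies, for large $k$,

$$t\delta|\hat\alpha_k|e_k\le t^2\eta_k\frac\Delta\kappa|\alpha_k|e_k+\frac\Delta c|\alpha_{k+1}|(e_k-e_{k+1}).$$

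Dividing by $\frac\Delta c|\alpha_{k+1}|e_k$ and letting $k\to\infty$ yields (3.5). □

*Remark 3.7.* For $t=1$, the bound in (3.5) is $1-c\delta/\Delta+c\bar\eta/\kappa$. This is the estimate obtained for [6, Theorem 3.10], and it gives linear convergence only when $\bar\eta<\delta\kappa/\Delta$. When $\bar\eta\ge\delta\kappa/(2\Delta)$, the choice $t=\delta\kappa/(2\Delta\bar\eta)$ gives the ratio $1-c\delta^2\kappa/(4\Delta^2\bar\eta)<1$.

## 4. Conclusions

Under the hypotheses of [6], Theorems 2.9, 3.7, 3.8, and 3.10 of that paper follow from the identity (2.2) and the inequality (3.2). The identity reduces strong duality to the sign of $\max_\Sigma\mathcal G(\cdot,\bar\lambda)$. The inequality, tested at a dual solution, gives the convergence of Algorithm 3.1. Tested along a segment toward the nearest dual solution, it gives a linear rate under quadratic growth for all proximal parameters bounded above and away from zero.
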